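# Exact efficiency bounds for prediction in the heteroscedastic functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the principal component scores are independent, weighting is known to replace the arithmetic mean of the error variance by its harmonic mean in functional linear prediction. We determine what can be gained, by any method, without independence. We assume that the slope lies in a known Hilbert ball, that the variance is a measurable functional of the curve with known positive bounds, that the eigenvalues satisfy a tail condition, and that the scores satisfy a fourth-moment bound. We find the minimax prediction risk under normal errors, with its exact constant. A weighted least-squares predictor attains this risk, for normal and non-normal errors alike, without knowing the design distribution or the variance functional. Such adaptation can fail if the moment bound diverges, however slowly. For eigenvalues asymptotic to a power, we characterise the designs for which the harmonic mean rule holds and the variances for which weighting gains nothing. Finally, suppose that the slope lies in a Sobolev ball and that the curve, or one of its derivatives, is a nondegenerate Itô semimartingale satisfying moment conditions. Then the constant is explicit: the effective variance is an arithmetic mean over time of harmonic means over curves, each curve being counted in proportion to its local quadratic variation.

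**Keywords**: Adaptive estimation; functional data analysis; harmonic mean; heteroscedasticity; minimax risk; Pinsker constant; principal component score; quadratic variation; weighted least squares.

# 1 Introduction

In the heteroscedastic functional linear model, a scalar response is generated from a random curve $X$ on $[0,1]$ by

$$Y=\alpha+\int_0^1\beta X+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad \operatorname{var}(\epsilon\mid X)=\sigma(X)^2. \tag{1}$$

Prediction means estimating $\mu(x)=\alpha+\int\beta x$ for a new curve $x$. The model has features of both linear and nonparametric regression, and those two subjects give conflicting advice about heteroscedasticity. In linear regression weighting improves accuracy, and the weights can be estimated nonparametrically at no first-order cost (Carroll, 1982; Robinson, 1987). In nonparametric regression with a uniform design, the sharp minimax constant involves the arithmetic mean of the variance, just as the risk of an unweighted estimator does (Efromovich and Pinsker, 1996).

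Delaigle, Hall and Apanasovich (2009) showed that weighting does help in (1). For a series predictor, correct weights replace $E(\sigma^2)$ by the harmonic mean $1/E(\sigma^{-2})$, and the improvement persists at arbitrarily high frequencies. Their theorem assumes independent principal component scores, a known basis, and a variance that depends on finitely many scores. It leaves three questions open. Is the harmonic mean the best that any method can achieve? Can the best be achieved with no model for the variance? What happens when the scores are only uncorrelated?

The last question is a substantial one. Ordinary nonparametric regression is the case of (1) in which $X$ is a step function, so a general answer has to contain both means. Mixtures of populations, counting processes and curves with random volatility also typically have dependent scores.

We make three contributions. First, under bounds on $\sigma$, a tail condition on the eigenvalues and a fourth-moment condition on the scores, we obtain the exact asymptotic minimax risk over a Hilbert ball. We construct a predictor that attains it for every measurable variance functional within the bounds (Theorem 3.1). Neither independence nor spacing of the eigenvalues is needed. We also show that the moment bound cannot be replaced by any divergent sequence (Theorem 3.2).

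Secondly, for eigenvalues asymptotic to a power, we give necessary and sufficient conditions for the harmonic mean rule and for weighting to gain nothing (Theorem 3.3).

Thirdly, we evaluate the bound over Sobolev balls when $X$, or one of its derivatives, is an Itô semimartingale $S$ satisfying moment and nondegeneracy conditions (Theorem 3.4). Write $[S]$ for its quadratic variation. The problem is then asymptotically as hard as a homoscedastic one with variance

$$\rho^2=\int_0^1\frac{E\,d[S]_t}{E\{\sigma(X)^{-2}\,d[S]_t\}}\;\nu(dt), \tag{2}$$

where $\nu$ is an explicit probability measure that does not depend on $\sigma$. This is a harmonic mean for Brownian curves, an arithmetic mean for step functions, and a geometric mean for a simple seasonal mixture. Theorem 3.5 gives a companion formula for prediction at a given curve, where the comparison is with linear predictors.

Throughout, the radius of the ball and the bounds on $\sigma$ are known. The functional $\sigma$ does not change with the sample size or with $\beta$, so we do not exploit any link between variance and mean.

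Rates of convergence in functional linear regression are well understood; see Cai and Hall (2006), Hall and Horowitz (2007), Cai and Yuan (2012) and, for discretely observed curves, Yan and Yao (2026). Exact constants originate with Pinsker (1980), whose Gaussian-prior argument we adapt. They were developed for regression by Golubev and Nussbaum (1990), among others, and for slope estimation in the homoscedastic functional model by Meister (2011). The matrix variational problem used below comes from the theory of minimax linear estimation (Läuter, 1975; Pilz, 1986). Pathak, Wainwright and Xiao (2024) showed that a random-design version of it determines minimax risks up to a universal factor, and exactly in certain cases, when the design distribution and noise covariance are known. Conditional harmonic means appear in kernel regression in Linton and Xiao (2019). Theorem 3.3(b) is a minimax counterpart of the criteria of Kruskal (1968) and Bloomfield and Watson (1975) for efficiency of least squares. Our proofs also borrow the idea of asymptotically equivalent matrices (Grenander and Szegő, 1958), and the bracketing argument used to prove Weyl's law.

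# 2 Methodology

## 2.1 Hilbert space form of the model

Let $\mathcal H$ be a separable Hilbert space. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, where

$$Y=\langle\beta,X\rangle+\epsilon,\qquad \|\beta\|\le B,\qquad E\|X\|^2<\infty,$$

and $\epsilon$ is as in (1). To put (1) in this form, fix an integer $m\ge0$ and let $\mathcal H$ consist of the pairs $(\alpha,\beta)$ with squared norm

$$\alpha^2+\sum_{j<m}\beta^{(j)}(0)^2+\int_0^1(\beta^{(m)})^2. \tag{3}$$

We then write $\beta$ for the pair, and identify a curve $x$ with the element of $\mathcal H$ that represents $\mu(x)$. The particular norm (3) is needed only in sections 3.3 and 4.

The distribution of $(X,\epsilon)$ is fixed, and $P$ denotes that of $X$. We assess a predictor by

$$\operatorname{Risk}(\hat\mu)=\sup_{\|\beta\|\le B}E\int(\hat\mu-\mu)^2\,dP. \tag{4}$$

For a bounded function $g$ put $K_g=E\{g(X)\,X\otimes X\}$, and write $K=K_1$ and $w=\sigma^{-2}$. Let $\theta_1\ge\theta_2\ge\cdots$ be the positive eigenvalues of $K$, with eigenvectors $\psi_j$. The standardised scores $Z_j=\theta_j^{-1/2}\langle X,\psi_j\rangle$ are orthonormal in $L^2(P)$.

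For nonnegative operators $\Omega$, $G$ and $H$, define

$$\Gamma(\Omega,H)=\Omega^{1/2}(I+n\,\Omega^{1/2}H\Omega^{1/2})^{-1}\Omega^{1/2},\qquad V(G,H)=\sup_{\operatorname{tr}\Omega\le B^2}\operatorname{tr}\{G\,\Gamma(\Omega,H)\}. \tag{5}$$

The efficiency bound will be $R_n=V(K,K_w)$. In general $K$ and $K_w$ do not commute, so no single basis diagonalises the problem.

## 2.2 Estimating the variance

Suppose that $\sigma_-\le\sigma\le\sigma_+$ for known positive constants $\sigma_\pm$. We use a separate pilot sample of size $n_0=\lceil n^{1/2}\rceil$. Counting it in the sample size would change none of our results, since $R_{n+n_0}\le R_n\le(1+n_0/n)R_{n+n_0}$.

Fix an orthonormal basis of $\mathcal H$. Fix also nested Borel partitions $\mathcal A_1,\mathcal A_2,\dots$ that together generate the Borel sets, where $\mathcal A_N$ has at most $N$ cells. Dyadic grids on slowly increasing numbers of coordinates will do.

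Take $N=\lfloor n_0^{1/2}\rfloor$, and regress the pilot responses on the first $N$ coordinates by ordinary least squares. Let $\hat\sigma(x)^2$ be the average squared residual in the cell of $\mathcal A_N$ containing $x$, truncated to $[\sigma_-^2,\sigma_+^2]$. On empty cells take $\hat\sigma=\sigma_+$. Put $\hat w=\hat\sigma^{-2}$.

## 2.3 Adapting the basis and the smoothing to the variance

Let $\hat K_g=n^{-1}\sum_i g(X_i)X_i\otimes X_i$ and $\hat K=\hat K_1$. Choose $\hat\Omega$ to attain the supremum that defines $\hat V=V(\hat K,\hat K_{\hat w})$. This is a concave maximisation over operators on the span of the $X_i$. Let $\tilde\beta$ minimise

$$\sum_{i=1}^n\hat w(X_i)\,(Y_i-\langle b,X_i\rangle)^2+\langle b,\hat\Omega^{-1}b\rangle \tag{6}$$

over $b$ in the range of $\hat\Omega$. The eigenvectors of $\hat\Omega$ provide a basis adapted to the heteroscedasticity, and its eigenvalues determine the smoothing.

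Finally, let $\hat\beta$ be the least-norm minimiser of $\sum_i\langle b-\tilde\beta,X_i\rangle^2$ over $\|b\|\le B$. Our predictor is $\hat\mu(x)=\langle\hat\beta,x\rangle$.

When interest centres on a single curve we use instead $\check\mu(x)=\langle\check\beta,x\rangle$, where $\check\beta$ minimises (6) with $\hat\Omega$ replaced by $B^2I$.

# 3 Theoretical properties

## 3.1 The efficiency bound

We assume that $K$ has infinite rank, and that

$$0<\sigma_-\le\sigma(X)\le\sigma_+<\infty, \tag{7}$$

$$\sup_{j\ge1}\ \frac1{j\theta_j}\sum_{i>j}\theta_i<\infty, \tag{8}$$

$$\sup_{r\ge1}\ E\Big(\frac1r\sum_{j\le r}Z_j^2\Big)^2<\infty. \tag{9}$$

Condition (8) holds if $\theta_j\asymp j^{-a}$ with $a>1$, or if $\theta_j\asymp e^{-aj}$ with $a>0$. It permits ties. Condition (9) follows from the customary assumption $\sup_jE(Z_j^4)<\infty$.

Let $\mathcal M_n$ be the infimum of (4) over all predictors, when $P$ and $\sigma$ are known and the errors are conditionally normal.

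**Theorem 3.1.** *If (7)–(9) hold then $\mathcal M_n\sim R_n$. Moreover, whether or not the errors are normal, the predictor of section 2.3 satisfies*
$$\operatorname{Risk}(\hat\mu)\le\{1+o(1)\}R_n .$$

Thus ignorance of the design and of the variance costs nothing to first order, and $\sigma$ need not be continuous. The next result shows that this conclusion depends on (9).

**Theorem 3.2.** *Let $a_r\to\infty$. There is a bounded random element $X$, satisfying (8) and $E(r^{-1}\sum_{j\le r}Z_j^2)^2=O(a_r)$, with the following property. For every sequence of predictors $\bar\mu_n$, even one that uses $P$, there is a measurable $\sigma$ with values in $\{1,2\}$ such that, under normal errors,*
$$\limsup_{n\to\infty}\operatorname{Risk}(\bar\mu_n)/\mathcal M_n>1 .$$

## 3.2 Harmonic and arithmetic means

Define the *effective variance* $\rho_n^2$ to be the constant error variance that would give the same value of $R_n$. Its behaviour can be described by the following symmetric probability measure on pairs of curves:

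$$\Pi_r(dx,dx')=\frac1r\Big\{\sum_{j\le r}Z_j(x)Z_j(x')\Big\}^2P(dx)\,P(dx'). \tag{10}$$

This is a population version of the squared entries of the hat matrix. It records which curves $x'$ are used to predict at $x$.

We also need a benchmark for unweighted methods. Ordinary least squares estimates the coefficient of $Z_j$ with asymptotic variance $\sigma_j^2/n$, where $\sigma_j^2=E(\sigma^2Z_j^2)$. If unbiased estimators with these variances are multiplied by the best possible constants, the risk is

$$U_n=\min_{\kappa>0}\Big\{B^2\kappa^2+\frac1n\sum_j\sigma_j^2\,(1-\kappa\theta_j^{-1/2})_+^2\Big\}. \tag{11}$$

**Theorem 3.3.** *Assume (7) and (9), and that $\theta_j\sim cj^{-2s}$ with $c>0$ and $s>\frac12$.*

*(a) The convergence $\rho_n^2\to1/E(\sigma^{-2})$ holds for every $\sigma$ bounded away from zero and infinity if and only if $\Pi_r(A\times A)\to P(A)^2$ for every Borel set $A$.*

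*(b) For each $\sigma$ we have $R_n\le U_n$, and $R_n/U_n\to1$ if and only if*
$$\int\{\sigma(x)^2-\sigma(x')^2\}^2\,\Pi_r(dx,dx')\to0 .$$

*(c) If $\Pi_r(A\times\mathcal H)\to P(A)$ for every Borel set $A$, then every limit point of $\rho_n^2$ lies between $1/E(\sigma^{-2})$ and $E(\sigma^2)$.*

The harmonic mean rule therefore holds exactly when the two curves in (10) are asymptotically independent draws from $P$. Weighting gains nothing exactly when the two curves have asymptotically the same error variance.

Independent centred scores, together with a constant score for the intercept, satisfy the criterion in (a). Indeed, if $A$ depends on finitely many scores then $E(1_AZ_iZ_j)=P(A)\delta_{ij}$ for all but finitely many pairs $(i,j)$. General sets follow by approximation, since (9) bounds the marginal densities of $\Pi_r$ in $L^2(P)$. For such designs, the harmonic mean found by Delaigle, Hall and Apanasovich (2009) cannot be improved in the minimax sense.

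## 3.3 An explicit formula

Return to (1), with the norm (3). Suppose that $X$ is obtained by integrating, $k\ge0$ times, a process

$$S_t=X^{(k)}(t)=S_0+\int_0^ta_u\,du+M_t. \tag{12}$$

Here, relative to a filtration $(\mathcal F_t)$, the drift $a$ is progressively measurable and $M$ is a càdlàg martingale with $M_0=0$. Its predictable variation is $\langle M\rangle_t=\int_0^tc_u\,du$, with $c$ predictable. Jumps are allowed. We assume that $X(0),\dots,X^{(k)}(0)$ are $\mathcal F_0$-measurable with finite fourth moments, and that

$$E\Big(\int_0^1a_t^2\,dt\Big)^2+E(M_1^4)+\sup_tE(c_t^2)<\infty,\qquad v(t)=E(c_t)\ \text{is continuous and positive on }[0,1]. \tag{13}$$

Then $E[S]_t=\int_0^tv$. Define the information density $\iota$ by
$$E\{\sigma(X)^{-2}[S]_t\}=\int_0^t\iota,$$
and put $s=m+k+1$.

**Theorem 3.4.** *Under (7) and the assumptions of this subsection, (8) and (9) hold, and*

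$$\mathcal M_n\sim R_n\sim\{(2s+1)B^2\}^{1/(2s+1)}\Big\{\frac{s}{\pi(s+1)\,n}\int_0^1\frac{v^{1+1/(2s)}}{\iota}\Big\}^{2s/(2s+1)}. \tag{14}$$

*This risk is attained by $\hat\mu$. In particular,*

$$\rho_n^2\to\rho^2=\int_0^1\frac v\iota\;v^{1/(2s)}\Big/\int_0^1v^{1/(2s)}. \tag{15}$$

For prediction at a given curve $x$, put
$$R_n(x)=\langle x,(B^{-2}I+nK_w)^{-1}x\rangle,\qquad e_n(x)=\sup_{\|\beta\|\le B}E\{\check\mu(x)-\mu(x)\}^2 .$$

**Theorem 3.5.** *Assume the conditions of Theorem 3.4, with $s\ge2$. Every predictor of $\mu(x)$ that is linear in $Y_1,\dots,Y_n$ has maximum mean squared error at least $R_n(x)$, even if its coefficients depend on the $X_i$, $P$ and $\sigma$. If $X$ is a new curve then*
$$E\{e_n(X)-R_n(X)\}_+=o(n^{-1+1/(2s)}),$$
*and*

$$n^{1-1/(2s)}R_n(X)\to\frac{B^{1/s}}{2s\sin\{\pi/(2s)\}}\int_0^1\iota(t)^{-1+1/(2s)}\,d[S]_t\qquad\text{in }L^1. \tag{16}$$

We note three consequences.

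(i) The ratio $v(t)/\iota(t)$ is a harmonic mean of $\sigma^2$ in which each curve is counted according to its roughness at time $t$. A precise observation can stand in for a noisy one only if the two curves fluctuate at the same times.

(ii) The drift, the initial values and the distinction between jumps and diffusion affect (14) only through $v$ and $\iota$.

(iii) In (16) the new curve enters only through its quadratic variation. It is hard to predict when it is rough at times where $\iota$ is small.

# 4 Illustrations

## 4.1 Two populations

Delaigle, Hall and Apanasovich (2009) analyse rainfall curves from two climates with different seasonal patterns. As an idealisation, take two equally likely populations, labelled by $X(0)\in\{0,1\}$, with error variances $1$ and $9$. Let $W$ be an independent Brownian motion, and let $0\le p(t)\le1$. Suppose that $dX=\{2p(t)\}^{1/2}dW$ in the first population and $dX=\{2-2p(t)\}^{1/2}dW$ in the second. Then $v\equiv1$, and (15) gives
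$$\rho^2=\int_0^1\big[p(t)+\{1-p(t)\}/9\big]^{-1}dt .$$

| $p(t)$ | Times at which the populations fluctuate | $\rho^2$ | Mean of 1 and 9 |
|---|---|---|---|
| $1/2$ | the same | $1.8$ | harmonic |
| $\sin^2(\pi t)$ | overlapping seasons | $3$ | geometric |
| $1(t\le1/2)$ | disjoint seasons | $5$ | arithmetic |

The mean and covariance of $X$, and the distribution of $\sigma(X)$, are the same in all three rows. These quantities therefore do not determine the efficiency bound.

## 4.2 Other designs

If $[S]$ is deterministic then $\rho^2=1/E(\sigma^{-2})$. This covers diffusions with constant volatility and any drift satisfying (13), whether or not their scores are independent.

If $X=\xi W$, where $\xi>0$ is bounded and independent of $W$, then $\rho^2=E(\xi^2)/E(\xi^2\sigma^{-2})$. This can lie below the harmonic mean or above the arithmetic mean.

If $X(t)=1(\tau\le t)$, with $\tau$ uniform on $[0,2]$, then (1) is a nonparametric regression on $\tau$ over $[0,1]$. Here $\rho^2=E(\sigma^2\mid\tau\le1)$, in agreement with Efromovich and Pinsker (1996). For a general counting process satisfying (12) and (13), $v(t)/\iota(t)$ is the harmonic mean of $\sigma^2$ given an event at time $t$.

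# 5 Proofs

## 5.1 Preliminaries

We write $C$ for positive constants that do not depend on $n$ or $\beta$. Inequalities between operators refer to quadratic forms. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_{\rm HS}$, and $\|\cdot\|_2$ is the $L^2$ norm of a function or random variable. The kernel of $K$ affects neither (4) nor $R_n$, and we ignore it.

The operator $\Gamma=\Gamma(\Omega,H)$ is the conditional covariance of $\beta\sim N(0,\Omega)$, given $H^{1/2}\beta$ observed in white noise of level $n^{-1/2}$. It satisfies $0\le\Gamma\le\Omega$ and is decreasing in $H$. For $0<t\le1$ we have $\Gamma(t\Omega,H)\ge t\Gamma$ and $\Gamma(\Omega,tH)\le t^{-1}\Gamma$. Also,

$$\|\Gamma^{1/2}G\Gamma^{1/2}\|\le c/n\qquad\text{if }0\le G\le cH. \tag{17}$$

Let $G_t$ and $H_t$ be affine in $t\in[0,1]$, with $0\le G_t\le cH_t$. Suppose that $G_1-G_0$ and $H_1-H_0$ both lie between $-D$ and $D$. The derivative of $\Gamma_t=\Gamma(\Omega,H_t)$ is $-n\Gamma_t(H_1-H_0)\Gamma_t$, and (17) gives $n\Gamma_tG_t\Gamma_t\le c\Gamma_t$. Hence

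$$\Big|\frac d{dt}\operatorname{tr}(G_t\Gamma_t)\Big|\le(1+c)\operatorname{tr}(D\Gamma_t). \tag{18}$$

Next suppose that $G=J^*J$ and $H=J^*\Sigma^{-1}J$, where $\Sigma$ is positive, bounded and boundedly invertible. Consider estimating $J\beta$ when it is observed with Gaussian noise of covariance $\Sigma/n$. The posterior mean is the best linear estimator, so

$$\operatorname{tr}(G\Gamma)=\min_L\Phi(L,\Omega),\qquad \Phi(L,\Omega)=\operatorname{tr}\{(I-L)J\Omega J^*(I-L)^*\}+n^{-1}\operatorname{tr}(L\Sigma L^*). \tag{19}$$

The unique minimiser is $L=nJ\Gamma J^*\Sigma^{-1}$. Consequently, for every Hilbert–Schmidt $L$,

$$V(G,H)\le B^2\|(I-L)J\|^2+n^{-1}\operatorname{tr}(L\Sigma L^*). \tag{20}$$

To apply (20) to $R_n$, take $J\beta=\langle\beta,\cdot\rangle\in L^2(P)$ and let $\Sigma$ be multiplication by $\sigma^2$.

We recall Pinsker's solution of the *diagonal case*, in which $G=\operatorname{diag}(\theta_j)$ and $H=\operatorname{diag}(\theta_j/\sigma_j^2)$. Let $\kappa$ attain the minimum in (11), and put $l_j=(1-\kappa\theta_j^{-1/2})_+$. Stationarity gives $B^2\kappa^2=n^{-1}\sum\sigma_j^2l_j(1-l_j)$. The diagonal $\Omega$ defined by $\theta_j\Omega_{jj}=\sigma_j^2l_j/\{n(1-l_j)\}$ then has trace $B^2$. Its value is $n^{-1}\sum\sigma_j^2l_j$, which equals (11). Together with (20), this shows that $V(G,H)$ is given by (11).

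**Lemma 1.** *Let $0\le G\le cH$, and let $\mathcal H_0$ be a closed subspace of codimension $d$. Any $\Omega$ can be replaced by an operator $\Omega'\le\Omega$ supported on $\mathcal H_0$, at a loss of at most $cd/n$ in $\operatorname{tr}(G\Gamma)$.*

*Proof.* Let $\Omega'$ be the covariance of $\beta$ given its component in $\mathcal H_0^\perp$. Conditioning on these $d$ further linear functionals lowers the posterior covariance by a nonnegative operator of rank at most $d$. Now apply (17). ∎

Let $r=r_n$ be the least integer with $\theta_r\le r/n$. Unless stated otherwise, $\lambda=r/n$. Put $\ell_\lambda(x)=\langle x,(K+\lambda I)^{-1}x\rangle$.

**Lemma 2.** *Assume (8). Then $r\to\infty$, $r^2=O(n^{1-\gamma})$ for some $\gamma>0$, $E\ell_\lambda(X)\le Cr$, and $\theta_{pr}\le C\lambda/p$ for integers $p\ge2$. If $C^{-1}K\le H\le CK$ then $V(K,H)\asymp\lambda$. If (9) also holds then $\|\ell_\lambda\|_2\le Cr$.*

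*Proof.* Since every $\theta_j$ is positive, $r\to\infty$. Put $t_j=\sum_{i\ge j}\theta_i$. By (8), $t_j\le Cj\theta_j$, so $t_{j+1}\le\{1-(Cj)^{-1}\}t_j$. Thus $t_j=O(j^{-a})$ for some $a>0$, and $\theta_{2j}\le t_j/j=O(j^{-1-a})$. As $\theta_{r-1}>(r-1)/n$, we obtain $r^{2+a}=O(n)$. Also $(p-1)r\theta_{pr}\le t_r\le Cr\lambda$.

We have $\ell_\lambda(X)=\sum q_jZ_j^2$, where $q_j=\theta_j/(\theta_j+\lambda)$ is decreasing and $\sum q_j\le r+t_r/\lambda\le Cr$. Under (9), summation by parts and Minkowski's inequality give $\|\ell_\lambda\|_2\le C\sum q_j$.

To bound $V$ we may take $H$ proportional to $K$, by monotonicity. For the upper bound, use in (20) the projection onto the first $r$ coordinates. For the lower bound, take $\Omega=B^2(r-1)^{-1}\sum_{j<r}\psi_j\otimes\psi_j$; each coordinate then contributes at least $(Cn)^{-1}$. ∎

Let $T(g)$ be the operator with entries $E(gZ_iZ_j)$ in the basis $(\psi_j)$, so that $K_g=K^{1/2}T(g)K^{1/2}$. For any $T$, let $T_d$ denote its leading $d\times d$ block.

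**Lemma 3.** *Assume (8), and let $T$ and $T'$ be self-adjoint with spectra in a fixed compact subset of $(0,\infty)$. Then, for all integers $p\ge2$,*
$$|V(K,K^{1/2}TK^{1/2})-V(K,K^{1/2}T'K^{1/2})|\le C\big(n^{-1}\|T_{pr}-T'_{pr}\|_1+\lambda p^{-1/2}\big).$$

*Proof.* Let $Q$ project onto the first $pr$ coordinates. Bounding the off-diagonal blocks by the Cauchy–Schwarz inequality gives
$$\pm(T-T')\le|T_{pr}-T'_{pr}|+Cp^{-1/2}I+Cp^{1/2}(I-Q).$$
Let $D$ be the right-hand side, multiplied on both sides by $K^{1/2}$. By (17) and Lemma 2,
$$\operatorname{tr}(D\Gamma_t)\le Cn^{-1}\|T_{pr}-T'_{pr}\|_1+Cp^{-1/2}\lambda+Cp^{1/2}\theta_{pr}B^2.$$
The result follows from (18) and the bound on $\theta_{pr}$. ∎

**Lemma 4.** *Put $\eta=1/\log n$, and let $\lambda=\lambda_n$ be any positive sequence for which*

$$E\ell_\lambda(X)^2=O(n^{1-\gamma})\quad\text{for some }\gamma>0. \tag{21}$$

*(a) For each $g$ with $|g|\le C$, the inequalities*

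$$\pm(\hat K_g-K_g)\le\eta(K+\lambda I) \tag{22}$$

*hold with probability $1-o(1)$, where the $o(1)$ term does not depend on $g$.*

*(b) The event $\mathcal E_0=\{\hat K\ge K-\eta(K+\lambda I)\}$ has probability $1-o(n^{-1})$.*

*Proof.* The mean squared Hilbert–Schmidt norm of $(K+\lambda I)^{-1/2}(\hat K_g-K_g)(K+\lambda I)^{-1/2}$ is at most $CE(\ell_\lambda^2)/n$. Chebyshev's inequality gives (a).

For (b), divide the sample into $\lceil\log^2n\rceil$ nearly equal groups. For large $n$, each group satisfies (22), with $g=1$ and with $\eta/2$ in place of $\eta$, except with probability at most $n^{-\gamma/2}$. By independence, the probability that $\lceil4/\gamma\rceil$ or more groups fail is $o(n^{-1})$. Otherwise the failing groups contain a fraction $o(\eta)$ of the data. Discarding their nonnegative contribution to $\hat K$ gives $\mathcal E_0$. ∎

**Lemma 5.** *Under (7) there is a random function $0\le\Delta\le\sigma_+^2$, depending only on the pilot values of $(X_i,\epsilon_i)$, such that $|\hat\sigma^2-\sigma^2|\le\Delta$ for all $\|\beta\|\le B$, and $E\int\Delta^2dP\to0$.*

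*Proof.* Let $Q$ be the pilot hat matrix, and let $X_i'$ be $X_i$ with its first $N$ coordinates removed. The $i$th residual differs from $\epsilon_i$ by at most
$$d_i=|(Q\epsilon)_i|+B\Big\|\sum_j(I-Q)_{ij}X_j'\Big\|.$$
We have $E\sum d_i^2\le2\sigma_+^2N+2B^2n_0E\|X_1'\|^2=o(n_0)$, and therefore $E\sum d_i(d_i+2|\epsilon_i|)=o(n_0)$.

For a cell $A$ containing $n_A$ pilot points, put $\sigma_A^2=E(\sigma^2\mid X\in A)$ and
$$D_A=n_A^{-1}\Big\{\Big|\sum_{X_i\in A}(\epsilon_i^2-\sigma_A^2)\Big|+\sum_{X_i\in A}d_i(d_i+2|\epsilon_i|)\Big\},$$
with $D_A=\sigma_+^2$ if $n_A=0$. On $A$ take $\Delta=\min(\sigma_+^2,|\sigma^2-\sigma_A^2|+D_A)$. The term $|\sigma^2-\sigma_A^2|$ tends to zero in $L^1(P)$, by martingale convergence.

In $\sum_AP(A)\min(\sigma_+^2,D_A)$ we may replace $P(A)$ by $n_A/n_0$, at an expected cost of at most $\sigma_+^2(N/n_0)^{1/2}$. Truncating $\epsilon_i^2$ at a fixed level $t$ gives
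$$E\sum_A(n_A/n_0)D_A\le t(N/n_0)^{1/2}+2E\{\epsilon^21(\epsilon^2>t)\}+o(1).$$
Let $n\to\infty$ and then $t\to\infty$. This shows that $E\int\Delta\,dP\to0$, which suffices because $\Delta$ is bounded. ∎

## 5.2 Proof of Theorem 3.1

By Lemma 2, $R_n\asymp\lambda$ and (21) holds.

*Lower bound.* Choose $\Omega$ with value within $1/n$ of $R_n$, and put $d=\lfloor r^{1/2}\rfloor$. Use Lemma 1 to remove the leading $d$ eigendirections of $\Omega$, and then multiply by $1-d^{-1/4}$. The new $\Omega$ has value $R_n-o(\lambda)$, trace at most $(1-d^{-1/4})B^2$, and norm at most $B^2/d$. For $\beta\sim N(0,\Omega)$ we have $\operatorname{var}(\|\beta\|^2)\le2B^4/d$, so $\Pr(\|\beta\|>B)\to0$.

Given the data, $\beta$ is Gaussian with covariance $\Gamma(\Omega,\hat K_w)$. By (22), with probability tending to one this covariance is at least $\Gamma'=\Gamma\{\Omega,K_w+\eta(K+\lambda I)\}$. By (18), $\operatorname{tr}(K\Gamma')=R_n-o(\lambda)$.

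Anderson's inequality states that, among balls of a given radius, a centred Gaussian measure gives greatest mass to the one centred at zero. On the event above, the conditional loss of any predictor is therefore stochastically at least $\|K^{1/2}\zeta\|^2$, where $\zeta\sim N(0,\Gamma')$. By (17), this variable has variance at most $2\sigma_+^2n^{-1}\operatorname{tr}(K\Gamma')=o(\lambda^2)$.

Hence, with probability tending to one uniformly over predictors, $\|\beta\|\le B$ and the loss is at least $R_n-o(\lambda)$. It follows that $\mathcal M_n\ge\{1-o(1)\}R_n$.

*Upper bound.* Condition on the pilot sample and on the $X_i$. Define $J:\mathcal H\to\mathbb R^n$ by $(Jb)_i=n^{-1/2}\langle b,X_i\rangle$. Put $y=n^{-1/2}(Y_i)$, $\hat\Sigma=\operatorname{diag}\{\hat\sigma(X_i)^2\}$ and $\hat\Gamma=\Gamma(\hat\Omega,\hat K_{\hat w})$. Then $J\tilde\beta=\hat Ly$, where $\hat L=F\hat\Sigma^{-1}$ and $F=nJ\hat\Gamma J^*$.

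Form $\Phi$ in (19) using $\hat\Sigma$. It is strictly convex and coercive in $L$, and linear in $\Omega$. We may restrict $\Omega$ to the span of the $X_i$, so that it ranges over a compact convex set. By the minimax theorem, some $L$ satisfies $\Phi(L,\Omega)\le\hat V$ for every admissible $\Omega$. This $L$ minimises $\Phi(\cdot,\hat\Omega)$, and so equals $\hat L$. In particular, $\Phi(\hat L,\beta\otimes\beta)\le\hat V$.

By (17), $0\le F\le\sigma_+^2I$, and so $(\hat L^*\hat L)_{ii}\le CF_{ii}=C\langle X_i,\hat\Gamma X_i\rangle$. Replacing the estimated variances in $\Phi$ by the true ones, and writing $E'$ for conditional expectation, we obtain

$$E'\|J(\hat\beta-\beta)\|^2\le E'\|J(\tilde\beta-\beta)\|^2\le\hat V+C\operatorname{tr}(\hat K_\Delta\hat\Gamma). \tag{23}$$

The first inequality holds because $J\hat\beta$ is the projection of $J\tilde\beta$ onto a convex set containing $J\beta$.

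Let $0\le g\le C$ and $0<\delta\le1$. In $\|\hat K_g^{1/2}\hat\Gamma^{1/2}\|_{\rm HS}^2$, insert between the two factors the identity
$$I=(\hat K+\delta\lambda I)^{-1}\hat K+\delta\lambda(\hat K+\delta\lambda I)^{-1}.$$
For the first part use (17). For the second use $\hat K_g\le C\hat K$ and $\operatorname{tr}\hat\Gamma\le B^2$. On $\mathcal E_0$ this gives

$$\operatorname{tr}(\hat K_g\hat\Gamma)\le\frac Cn\operatorname{tr}\{\hat K_g(\hat K+\delta\lambda I)^{-1}\}+C\delta\lambda\le\frac C{\delta n^2}\sum_ig(X_i)\ell_\lambda(X_i)+C\delta\lambda. \tag{24}$$

With $g=\Delta$, the right-hand side has expectation at most $C\lambda(\delta^{-1}E\|\Delta\|_2+\delta)$. By Lemma 5, the last term of (23) therefore contributes $o(\lambda)$ on $\mathcal E_0$. With $g=1$ and $\delta=1$, (24) shows that $\hat V1_{\mathcal E_0}$ has $L^2$ norm $O(\lambda)$.

Let $\mathcal E_1$ be the event that (22) holds for $g=1$ and $g=\hat w$. Its probability tends to one, so $E(\hat V1_{\mathcal E_0\setminus\mathcal E_1})=o(\lambda)$. On $\mathcal E_1$, apply (18) along the segment from $(K,K_{\hat w})$ to $(\hat K,\hat K_{\hat w})$, with $D=\eta(K+\lambda I)\le2\eta(G_t+\lambda I)$. The function $f(t)=\operatorname{tr}(G_t\Gamma_t)$ then satisfies $|f'|\le C\eta(f+\lambda)$ for every $\Omega$. Hence
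$$\hat V\le V(K,K_{\hat w})+O(\eta\lambda).$$
Moreover, (9) gives
$$\|T_{pr}(\hat w-w)\|_1\le\int|\hat w-w|\sum_{j\le pr}Z_j^2\,dP\le Cpr\|\Delta\|_2 .$$
Lemma 3, with $n\to\infty$ and then $p\to\infty$, yields $E\,V(K,K_{\hat w})=R_n+o(\lambda)$.

We have shown that $E\{\|J(\hat\beta-\beta)\|^21_{\mathcal E_0}\}\le R_n+o(\lambda)$, uniformly in $\beta$. On $\mathcal E_0$,
$$(1-\eta)\|K^{1/2}(\hat\beta-\beta)\|^2\le\|J(\hat\beta-\beta)\|^2+4\eta\lambda B^2 .$$
Off $\mathcal E_0$ the loss is at most $4B^2\theta_1$, which contributes $o(n^{-1})$. This completes the proof. ∎

If $\sigma$ is known we can take $\hat w=w$ and $\Delta=0$. The proof that $\mathcal M_n\le\{1+o(1)\}R_n$ then uses only (7), (8) and (21), since these imply that $n^{-1}\sum\ell_\lambda(X_i)$ has mean $O(r)$ and variance $o(1)$. We use this remark next.

## 5.3 Proof of Theorem 3.2

Put $d_0=0$, and choose integers $4\le d_1<d_2<\cdots$ recursively. We require that $a_r\ge2^{k+1}$ for all $r>d_k$ when $k\ge1$, and that $d_k\ge10m_k$ when $k\ge2$, where $m_k=kd_{k-1}$. Call $(d_{k-1},d_k]$ the $k$th block.

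A curve belongs to population $k$ with probability $2^{-k}$. In that case its scores in block $k$ are $2^{k/2}$ times independent random signs, and its other scores vanish. Let $X=\sum2^{-j}Z_j\psi_j$. Then $X$ is bounded and $\theta_j=4^{-j}$, so (8) holds. For $r$ in block $k$, the variable $r^{-1}\sum_{j\le r}Z_j^2$ has mean one and is at most $2^k$. This gives the stated moment bound.

Let $\chi_k$ be a $\pm1$-valued function of all the signs in block $k$ except the last. In population $k$, put $\sigma=1$ if the last sign equals $\chi_k$, and $\sigma=2$ otherwise. Within that population $\sigma$ is independent of the remaining signs, and $w$ has mean $5/8$. We work along the sample sizes $n=4^{m_k}$.

First suppose that $\chi=(\chi_k)$ is known. On the first $k$ populations $\ell_\lambda\le C2^km_k=O(n^{1/4})$, and on the others $\ell_\lambda\le n\|X\|^2\le1$. Thus (21) holds. In (20) take
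$$Lf=\sum_{j\le d_{k-1}}E(fZ_j)Z_j+\frac85\sum_{d_{k-1}<j\le m_k}E(wfZ_j)Z_j .$$
This operator has bounded norm and fixes $Z_1,\dots,Z_{m_k}$, so the bias term is $O(n^{-1})$. The variance term is at most $(4d_{k-1}+8m_k/5)/n$. By the remark at the end of section 5.2,
$$\mathcal M_n\le\{8/5+o(1)\}\,m_k/n .$$

Now let all values of all the $\chi_k$ be independent random signs. Except with probability at most $n^22^{-(d_k-d_{k-1}-1)}\le n^{-2}$, no two observations evaluate $\chi_k$ at the same argument. Up to this error in total variation, the errors in population $k$ are independent of one another and of the design, with distribution $\frac12N(0,1)+\frac12N(0,4)$. By strict convexity, the Fisher information $\mathcal J$ for location of this mixture is less than $5/8$. Choose $A$ so that $\mathcal J+\pi^2/A^2<5/8$, and put $t=An^{-1/2}$.

For $d_{k-1}<j\le m_k-d_{k-1}$, give the coefficients $f_j$ of $Z_j$ in $\mu$ independent priors with density $t^{-1}\cos^2\{\pi u/(2t)\}$ on $[-t,t]$. Set the other coefficients to zero. For large $k$ this prior is supported in the ball.

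Let $\bar f_j$ be $\int\bar\mu_nZ_j\,dP$, truncated to $[-t,t]$. The van Trees inequality (Gill and Levit, 1995) bounds a Bayes mean squared error below by the reciprocal of the sum of the mean Fisher information and the prior information. In the mixture model it gives $E(\bar f_j-f_j)^2\ge(n\mathcal J+\pi^2/t^2)^{-1}$. Therefore the variables
$$W_k(\chi)=\frac n{m_k}\,E\Big\{\sum_{d_{k-1}<j\le m_k-d_{k-1}}(\bar f_j-f_j)^2\,\Big|\,\chi\Big\}\le4A^2$$
satisfy $\liminf E(W_k)>8/5$. By the reverse Fatou lemma, $\limsup W_k(\chi)>8/5$ for some fixed $\chi$. Bessel's inequality gives $\operatorname{Risk}(\bar\mu_n)\ge m_kW_k(\chi)/n$, and the theorem follows. ∎

## 5.4 Proof of Theorem 3.3

In this subsection $r$ is a generic integer and $N_n=n^{1/(2s+1)}$. Approximating the sum in (11) by an integral shows that, for a constant variance $\rho^2$, the bound is asymptotic to a constant multiple of $(\rho^2/n)^{2s/(2s+1)}$. For any $\sigma$, the stationarity equation gives $\kappa\asymp N_n^{-s}$. Thus there is a $c_0>0$ such that, for $r=\lfloor c_0N_n\rfloor$, we have $l_r\ge\frac12$ and $1-l_r\ge C^{-1}$. These values of $r$ run through all large integers.

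Let $Q_r$ be the projection in $L^2(P)$ onto the span of $Z_1,\dots,Z_r$, and let $\Sigma$ be multiplication by $\sigma^2$. Expanding the square in (10) gives
$$r\int g(x)\,d\Pi_r=\operatorname{tr}T_r(g),\qquad r\int g(x)g(x')\,d\Pi_r=\|T_r(g)\|_{\rm HS}^2,$$
$$r\int\{\sigma(x)^2-\sigma(x')^2\}^2d\Pi_r=\|\Sigma Q_r-Q_r\Sigma\|_{\rm HS}^2=2\|(I-Q_r)\Sigma Q_r\|_{\rm HS}^2 .$$

Write $w=\bar w(1+g)$ with $\bar w=E(w)$. Let $L_0=\operatorname{diag}(l_1,\dots,l_d)$ contain the nonzero weights $l_j$ for the constant variance $1/\bar w$. Using in (5) the diagonal $\Omega$ that is optimal for that constant variance, we obtain

$$R_n\ge(n\bar w)^{-1}\operatorname{tr}\{L_0(I+F)^{-1}\},\qquad F=L_0^{1/2}T_d(g)L_0^{1/2}. \tag{25}$$

The bound for the constant variance itself is $(n\bar w)^{-1}\operatorname{tr}L_0$.

*Part (a).* Suppose that the criterion holds. Applying it to $A$ and its complement, and using the symmetry of $\Pi_r$, gives $\Pi_r(A\times\mathcal H)\to P(A)$. Hence $\|T_r(1_A)-P(A)I\|_{\rm HS}^2=o(r)$. Uniform approximation by simple functions gives $\|T_r(w)-\bar wI\|_{\rm HS}^2=o(r)$, so the trace norm of this difference is $o(r)$. Lemma 3 now yields $\rho_n^2\to1/\bar w$.

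Conversely, take $g=\{1_A-P(A)\}/2$, and apply (25) to $w=1+g$ and to $w=1-g$. Both have $\bar w=1$. Since $(I+F)^{-1}+(I-F)^{-1}\ge2(I+F^2)$, the harmonic mean rule forces
$$\sum_{i,j}l_i^2l_j\,T_{ij}(g)^2=\operatorname{tr}(L_0F^2)=o(N_n).$$
Thus $\|T_r(g)\|_{\rm HS}^2=o(r)$, which implies that $\Pi_r(A\times A)\to P(A)^2$.

*Part (b).* Let $l_j$ be the weights that attain (11), and put $L=\sum l_jZ_j\otimes Z_j$ on $L^2(P)$. Then (20) gives $R_n\le U_n$.

To improve this bound, let $D=\Sigma L-L\Sigma$, which is antisymmetric and of finite rank. Put $L_t=I-e^{-tD}(I-L)$. As $e^{-tD}$ is orthogonal, replacing $L$ by $L_t$ leaves the bias term in (20) unchanged. We have
$$\|e^{-tD}-I\|_{\rm HS}\le|t|\,\|D\|_{\rm HS},\qquad \|e^{-tD}-I+tD\|_1\le\tfrac12t^2\|D\|_{\rm HS}^2,$$
and $\operatorname{tr}\{D(I-L)\Sigma L\}=-\frac12\|D\|_{\rm HS}^2$. Therefore
$$\operatorname{tr}(L_t\Sigma L_t^*)\le\operatorname{tr}(L\Sigma L)-(t-Ct^2)\|D\|_{\rm HS}^2 .$$
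A small fixed $t>0$ gives $R_n\le U_n-(Cn)^{-1}\|D\|_{\rm HS}^2$.

If $R_n/U_n\to1$, it follows that $\|D\|_{\rm HS}^2=o(N_n)$. Extend $(Z_j)$ to an orthonormal basis of $L^2(P)$, giving weight zero to the new elements. Then $\|D\|_{\rm HS}^2=\sum(l_i-l_j)^2\Sigma_{ij}^2$.

Fix $\delta\in(0,1)$ and take $r=\lfloor c_0N_n\rfloor$. If $j\le(1-\delta)r$ and $i\notin\{1,\dots,r\}$, then $l_j-l_i\ge\kappa(\theta_r^{-1/2}-\theta_j^{-1/2})$, which is bounded away from zero for large $n$. Hence
$$\|(I-Q_r)\Sigma Q_r\|_{\rm HS}^2\le\sigma_+^4\delta r+o(r).$$
Since $\delta$ is arbitrary, the stated condition is necessary.

Conversely, suppose that $\|\Sigma Q_r-Q_r\Sigma\|_{\rm HS}^2=o(r)$. Fix a small $\delta>0$ and divide the indices into blocks $[(1+\delta)^k,(1+\delta)^{k+1})$. Let $Q^{(k)}$ project onto the scores in block $k$, and let $\Sigma_k$ be the compression of $\Sigma$ to that block. Then
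$$\Sigma^{-1}Q^{(k)}-\Sigma_k^{-1}Q^{(k)}=-\Sigma^{-1}(I-Q^{(k)})\Sigma Q^{(k)}\Sigma_k^{-1}Q^{(k)}$$
has squared Hilbert–Schmidt norm $o\{(1+\delta)^k\}$. Summing over blocks shows that $T'=\bigoplus_k\Sigma_k^{-1}$ satisfies $\|T_r(w)-T_r'\|_{\rm HS}^2=o(r)$. By Lemma 3 we may replace $T(w)$ by $T'$.

Next replace each $\theta_j$ by the smallest eigenvalue $\theta_j'$ in its block. In terms of $K^{1/2}\Omega K^{1/2}$, this only tightens the constraint in (5), so it cannot increase $V$. The resulting problem can be diagonalised within each block. Since $\operatorname{tr}\Sigma_k$ is the sum of the $\sigma_j^2$ in block $k$, its value is (11) with $\theta_j'$ in place of $\theta_j$. As $\theta_j'\ge(1-C\delta)\theta_j$ for all large $j$, this value is at least $(1-C\delta)U_n-O(n^{-1})$. Hence $R_n/U_n\to1$.

*Part (c).* The hypothesis gives $r^{-1}\operatorname{tr}T_r(g)\to E(g)$ for every bounded $g$. For any of the decreasing weight sequences above, summation by parts then gives
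$$\sum_j l_j^2\{T_{jj}(g)-E(g)\}=o(N_n).$$
For the upper bound, substitute into (11) the value of $\kappa$ that is optimal for the constant variance $E(\sigma^2)$, and use $R_n\le U_n$. For the lower bound, use $(I+F)^{-1}\ge I-F$ in (25). ∎

## 5.5 Proof of Theorem 3.4

*Step 1: stochastic integral form.* Taylor's formula gives

$$\Xi:=\alpha+\int_0^1\beta X=\Xi_0+\int_0^1b\,dS,\qquad b(t)=\int_t^1\frac{(u-t)^k}{k!}\,\beta(u)\,du, \tag{26}$$

where $\Xi_0$ lies in the span of $1,X(0),\dots,X^{(k)}(0)$. By (13), $\|\int b\,dS\|_2\le C\|b\|_2$. We claim that also $\|b\|_2\le C\|\Xi\|_2$.

Put $v_-=\min v$, and divide $[0,1]$ into finitely many consecutive intervals on each of which $E\int a^2\le v_-/4$. Let $b_i$ be the $L^2$ norm of $b$ on the $i$th interval, and let $N_i$ be the integral of $b\,dM$ over that interval. Then $N_i$ is orthogonal to the past and to later martingale increments. Computing $E(\Xi N_i)$ therefore gives
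$$v_-^{1/2}b_i\le\|N_i\|_2\le\|\Xi\|_2+\tfrac12v_-^{1/2}\sum_{j\ge i}b_j .$$
Backward induction on $i$ proves the claim. It follows also that $\|\Xi_0\|_2\le C\|\Xi\|_2$.

Let $W_0^s$ be the Sobolev space of functions $b$ whose derivatives of orders $0,\dots,s-1$ vanish at $0$ and $1$, with norm $\|b^{(s)}\|_2$. The pairs with $\alpha=0$ and $b\in W_0^s$ form a subspace of $\mathcal H$ of finite codimension. On this subspace $\Xi_0=0$, and (3) equals $\|b^{(s)}\|_2^2$.

Given a finite partition of $[0,1]$ into intervals of lengths $h_i$, let $(\phi_{ij})_{j\ge1}$ be the orthonormal sine basis on the $i$th interval. Define the *sine space* of the partition to consist of the functions $\sum b_{ij}\phi_{ij}$ with finite squared norm $\sum(\pi j/h_i)^{2s}b_{ij}^2$. Consider the elements of $W_0^s$ whose derivatives of orders $0,\dots,s-1$ vanish at every partition point. They form a subspace of finite codimension in both $W_0^s$ and the sine space, and the two norms agree on it. By Lemma 1, passing between any of these spaces changes $V$ by $O(n^{-1})$.

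*Step 2: conditions (8) and (9).* On $W_0^s$ the quadratic form of $K$ is comparable with $\|b\|_2^2$. Step 1 and the min–max principle therefore give $\theta_j\asymp j^{-2s}$. Since $s\ge1$, (8) holds.

Put $\lambda=h^{2s}$ with $0<h\le1$. Then $\ell_\lambda(X)$ is the supremum of $\Xi^2$ subject to $E(\Xi^2)+\lambda\|(\alpha,\beta)\|^2\le1$. Under this constraint, Step 1 and the interpolation inequality $h\|b'\|_2\le C(\|b\|_2+h^s\|b^{(s)}\|_2)$ show that $\|\Xi_0\|_2$, $\|b\|_2$ and $h\|b'\|_2$ are bounded.

Integration by parts defines $\int b\,dS$ pathwise as a continuous functional on the first-order Sobolev space. Expanding $b$ in cosines and applying the Cauchy–Schwarz inequality, we find that
$$\ell_\lambda(X)\le C\Big\{1+\sum_{j\le k}X^{(j)}(0)^2\Big\}+C\sum_{j\ge0}\frac{\{\int_0^1\cos(\pi jt)\,dS_t\}^2}{1+h^2j^2}.$$
The stochastic integrals have uniformly bounded fourth moments, by (13) and the Burkholder–Davis–Gundy inequalities. Thus

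$$\|\ell_\lambda\|_2\le C\lambda^{-1/(2s)},\qquad 0<\lambda\le1. \tag{27}$$

For $\lambda=r^{-2s}$ we have $\sum_{j\le r}Z_j^2\le C\ell_\lambda(X)$, so (9) follows.

*Step 3: weighted covariances are multiplication operators, up to compact terms.* We show that, for every bounded random variable $g$, the quadratic form
$$b\mapsto E\Big[g\Big\{\Big(\int b\,dS\Big)^2-\int b^2\,d[S]\Big\}\Big]$$
is compact on $L^2[0,1]$.

The map $b\mapsto\int ba\,dt$ into square-integrable random variables is Hilbert–Schmidt, and $[S]=[M]$. So we may replace $S$ by $M$. Next let $M^A=\int1(c\le A)\,dM$. Then
$$E\Big\{\int b\,d(M-M^A)\Big\}^2=E\int b^2\,d([M]-[M^A])\le CA^{-1}\|b\|_2^2 .$$
Norm limits of compact forms are compact, so we may suppose that $c\le A$.

For a finite sum $f$ of products of square-integrable functions, put $I_2(f)=\int_0^1\int_0^{t-}f(u,t)\,dM_u\,dM_t$. Itô's formula and two applications of the isometry give

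$$\Big(\int b\,dM\Big)^2-\int b^2\,d[M]=2I_2(b\otimes b),\qquad E\{I_2(f)^2\}\le A^2\iint f^2. \tag{28}$$

Hence $f\mapsto E\{gI_2(f)\}$ extends to a bounded linear functional on $L^2([0,1]^2)$. It is represented by a square-integrable kernel, and so the form is Hilbert–Schmidt.

*Step 4: evaluation.* Write $V(v,\iota)$ for the value of (5) on $W_0^s$ when $G$ and $H$ have quadratic forms $\int vb^2$ and $\int\iota b^2$. Both $v$ and $\iota$ are bounded away from zero and infinity.

Apply Step 3 with $g=1$ and $g=w$. For each $\delta>0$ there is a closed subspace of finite codimension on which the forms of $K$ and $K_w$ are within factors $1\pm\delta$ of $\int vb^2$ and $\int\iota b^2$. Since $nR_n\to\infty$, Lemma 1 and the scaling inequalities for $\Gamma$ give $R_n\sim V(v,\iota)$.

We evaluate $V(v,\iota)$ first when $v$ and $\iota$ are replaced by positive step functions, with values $v_i$ and $\iota_i$ on intervals of lengths $h_i$. On the corresponding sine space the problem is diagonal, with eigenvalues $v_i(\pi j/h_i)^{-2s}$ and variances $v_i/\iota_i$. As $\kappa\to0$, the sum in (11) is asymptotic to
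$$\frac{\kappa^{-1/s}}\pi\int_0^1(1-u^s)^2du\;\sum_i\frac{h_iv_i^{1+1/(2s)}}{\iota_i}=\frac{2s^2\,\kappa^{-1/s}}{\pi(s+1)(2s+1)}\int_0^1\frac{v^{1+1/(2s)}}\iota .$$
Minimising (11) gives the right-hand side of (14).

Now keep the step function $v$ fixed, and let $\iota$ be measurable. On the sine space for the steps of $v$, the operator $T$ of Lemma 3 is multiplication by $\iota/v$, written in a uniformly bounded orthonormal basis. Replacing $\iota$ by a step function $\iota'$ with the same bounds gives $\|T_d-T_d'\|_1\le Cd\int|\iota-\iota'|$. Step functions are dense in $L^1$, so Lemma 3 extends the formula to this $\iota$.

Finally, approximate the continuous function $v$ uniformly from above and below by step functions. This proves (14). Comparison with the case $\iota=v/\rho^2$ gives (15), and the remaining assertions follow from Theorem 3.1. ∎

## 5.6 Proof of Theorem 3.5

Put $\Gamma_g=(B^{-2}I+nK_g)^{-1}$, and define $\hat\Gamma_g$ in the same way from $\hat K_g$. Let $\lambda=1/n$ and $\nu_n=n^{-1+1/(2s)}$.

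*Lower bound.* Let $u$ be a unit vector proportional to $\Gamma_wx$. Given the design, the average over $\beta=\pm Bu$ of the mean squared error of $\sum c_iY_i$ is
$$B^2\Big(\langle u,x\rangle-\sum_ic_i\langle u,X_i\rangle\Big)^2+\sum_ic_i^2\sigma(X_i)^2\ \ge\ \frac{\langle u,x\rangle^2}{B^{-2}+n\langle u,\hat K_wu\rangle}.$$
By Jensen's inequality, the expectation of the right-hand side is at least $R_n(x)$.

*Upper bound.* Put $g=|\hat w^2\sigma^2-\hat w|$. Given the pilot sample and the design, the mean squared error of $\check\mu(x)$ is at most
$$\langle x,(\hat\Gamma_{\hat w}+n\hat\Gamma_{\hat w}\hat K_g\hat\Gamma_{\hat w})x\rangle .$$
Choose a constant $t>0$ with $tg\le\hat w/2$. Then $nt\,\hat\Gamma_{\hat w}\hat K_g\hat\Gamma_{\hat w}\le\hat\Gamma_{\hat w-tg}-\hat\Gamma_{\hat w}$. For large $C$, the functions $w_\pm=we^{\pm C\Delta}$ satisfy $w_-\le\hat w-tg\le\hat w\le w_+$. The conditional mean squared error is therefore at most
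$$\langle x,\hat\Gamma_wx\rangle+C\langle x,(\hat\Gamma_{w_-}-\hat\Gamma_{w_+})x\rangle,$$
and this bound does not involve $\beta$.

Since $s\ge2$, (27) implies (21). Let $f$ be any of $w$, $w_-$ and $w_+$. By Lemma 4, $\hat\Gamma_f$ lies between $(1\pm C\eta)\Gamma_f$ with probability tending to one. It is at most $C\Gamma_f$ on $\mathcal E_0$, and always at most $B^2I$. After integration over $x$, replacing $\hat\Gamma_f$ by $\Gamma_f$ thus has expected absolute error $o(\nu_n)$. Finally, (18) and (27) give

$$\operatorname{tr}\{K(\Gamma_{w_-}-\Gamma_{w_+})\}\le Cn^{-1}\int\Delta\,\ell_\lambda\,dP\le C\nu_n\|\Delta\|_2. \tag{29}$$

By Lemma 5, $E\{e_n(X)-R_n(X)\}_+=o(\nu_n)$.

*The limit.* The variable $R_n(X)$ equals $\sum_i\langle e_i,X\rangle^2$, for any basis $(e_i)$ that is orthonormal with respect to the form of $B^{-2}I+nK_w$. Each term has mean $O(n^{-1})$. Adding or removing finitely many dimensions therefore changes $R_n(X)$ by $O(n^{-1})$ in $L^1$. Also, $R_n(X)$ decreases as the form increases.

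By Steps 1 and 3 of section 5.5, we may thus work on a sine space and replace the form of $K_w$ by $\int\iota b^2$, at a cost of $o(\nu_n)$ in $L^1$. Replacing $\iota$ by a step function $\iota'$ with the same bounds costs at most $C\nu_n\int|\iota-\iota'|$. This follows as in (29), on comparing $\min(\iota,\iota')$ with $\max(\iota,\iota')$ in the uniformly bounded sine basis on $[0,1]$. The right-hand side of (16) changes by at most $C\int|\iota-\iota'|$ in $L^1$.

It remains to treat a step function $\iota$, for which the quantity of interest is

$$\sum_i\sum_{j\ge1}\frac{(\int\phi_{ij}\,dS)^2}{B^{-2}(\pi j/h_i)^{2s}+n\iota_i}. \tag{30}$$

Let $q_i$ be the increment of $[S]$ over the $i$th interval. As in the Fourier method of Malliavin and Mancino (2002),
$$\frac1N\sum_{j\le N}\Big(\int\phi_{ij}\,dS\Big)^2\to\frac{q_i}{h_i}\qquad\text{in }L^1 .$$
To verify this, discard the drift using Bessel's inequality, and truncate $c$ as in Step 3. By (28), the left-hand side then differs from $\int N^{-1}\sum_{j\le N}\phi_{ij}^2\,d[M]$ by a term of $L^2$ norm at most $2AN^{-1/2}$. The integrand converges boundedly and almost everywhere to $1/h_i$ on the $i$th interval, and $E\,d[M]$ is absolutely continuous. This proves the convergence.

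Summation by parts in (30), together with
$$\sum_{j\ge1}\frac1{B^{-2}(\pi j/h_i)^{2s}+n\iota_i}\sim\frac{h_iB^{1/s}(n\iota_i)^{-1+1/(2s)}}{2s\sin\{\pi/(2s)\}},$$
now gives (16). ∎
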